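# The sharp accuracy of extremum principles for Goursat-Volterra systems.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a first-order extremum principle can guarantee for a Goursat-Volterra system in $d$ independent variables. The systems have no state or terminal constraints, their data are $C^{1,1}$ in the state, and each control depends on one variable or on all of them. The strongest first-order condition is an extremum principle on coordinate hyperplanes. If a control satisfies it, a change on a set of measure $\varepsilon$ lowers the cost by at most $C\varepsilon^{1+1/\ell}$. We compute the integer $\ell$ from the list of integrands that contain the distributed control, and for every such list we construct a smooth linear-quadratic problem that attains the exponent.

## 1. Introduction.

An extremum principle can be judged by how far a control that satisfies it may still be improved. For ordinary differential and Volterra equations with smooth data and a free endpoint, the classical increment formula gives the answer. If Pontryagin's principle holds, a change of the control on a set of measure $\varepsilon$ lowers the cost by at most $C\varepsilon^2$.

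Belbas [B] studied Goursat-Volterra systems with three controls $u_1(s)$, $u_2(t)$, $u_{12}(s,t)$. His state equation has a free term $f_0$, single integrals of $f_1$ and $f_2$, and a double integral of $f_{12}$. He obtained *partial* extremum principles, for one control at a time and under independence hypotheses. For example, the principle for $u_{12}$ assumes that $f_0,f_1,f_2$ do not contain $u_{12}$.

We ask how far these results can be improved, by removing hypotheses or by strengthening the conclusion. We work without state or terminal constraints, with data of class $C^{1,1}$ in the state, and with $d$ controls of one variable and one distributed control. Call a control *stationary* if changes on sets of measure $\varepsilon$ lower the cost by at most $o(\varepsilon)$. Call a necessary condition *first-order* if it follows from stationarity.

We prove three things.

1. Without any independence hypothesis, stationarity is equivalent to an extremum principle on coordinate hyperplanes. This principle therefore implies every first-order condition.
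2. At a stationary control, the possible decrease of the cost has at most the order shown in Table 1.1.
3. Every entry of the table is attained. No first-order condition can guarantee a better order.

| **Variables** | **Terms that may contain the distributed control** | **Sharp order** |
|---|---|---|
| $2$ | $f_{12}$ only, as in [B] | $\varepsilon^2$ |
| $2$ | $f_{12}$ and one of $f_1,f_2$ | $\varepsilon^2$ |
| $2$ | $f_{12}$, together with $f_0$ or with both $f_1$ and $f_2$ | $\varepsilon^{3/2}$ |
| $d$ | all terms | $\varepsilon^{1+1/d}$ |
| $d$ | lowest multiplicity $m$, spanning pattern | $\varepsilon^{1+1/(d-m+1)}$ |
| $d$ | lowest multiplicity $m$, non-spanning pattern | $\varepsilon^{1+1/(d-m)}$ |

**Table 1.1. The decrease of the cost that is possible at a stationary control.**

The last two rows contain all the others. "Spanning" is a connectivity property of the sets of integration variables, defined in section 2.

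Pointwise principles for Goursat-Darboux systems were proved in, among other places, [PS, Su]. The idea of varying a control in a thin strip, and thereby obtaining an auxiliary control problem on a characteristic, is the *variational maximum principle* of Srochko [Sr]. It has been developed for boundary controls in [AP] and for an integro-differential system in [BT]. Our hyperplane principle is a principle of this kind, and we claim no new idea for its necessity. To our knowledge, the estimate for arbitrary perturbation sets, its exponents, and the matching lower bounds are new, even for Goursat-Darboux systems. The first step of Lemma 5.1 adapts a density-increment argument familiar in combinatorics and communication complexity; see, for example, [KMR].

## 2. The control problem and its pattern.

Let $d\ge2$, $D=\{1,\dots,d\}$ and $Q=[0,1]^d$. All sets and functions are Borel, and $|E|$ is the Lebesgue measure of $E$. For $T\subseteq D$, the *$T$-flat* through $x$ is

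$$\Pi_T(x):=\{x'\in Q:\ x'_j=x_j\ \text{ for all } j\notin T\}.$$

It carries $|T|$-dimensional Lebesgue measure, which is the unit mass at $x$ if $T=\emptyset$. We set

$$M_Tg(x):=\int_{\Pi_T(x)}g(x')\,dx',\qquad V_Tg(x):=\int_{\Pi_T(x)\cap\{x'\le x\}}g(x')\,dx',$$

where $x'\le x$ is understood coordinatewise. The operators $M_T$ are self-adjoint, preserve integrals, and satisfy $M_SM_T=M_{S\cup T}$.

A control is a function

$$u(x)=(u_1(x_1),\dots,u_d(x_d),u_D(x))$$

whose components take values in given compact sets. We call $u_D$ the distributed control. The distance between two controls is Ekeland's distance [E],

$$\rho(u,v):=|\{x\in Q:u(x)\ne v(x)\}|.$$

The state $y:Q\to\mathbb R^n$ and the cost to be minimized are given by

$$y=\sum_{T\subseteq D}K_T(y,u),\qquad K_T(y,u)(x):=\int_{\Pi_T(x)}f_T(x,x',y(x'),u(x'))\,dx',\tag{2.1}$$

$$J(u):=\int_QF(x,y(x),u(x))\,dx.\tag{2.2}$$

We make the following assumptions throughout.

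(i). The functions $f_T,F$ are $C^1$ in $y$, and the $f_T$ are Lipschitz in $y$. For $y$ in any bounded set, these functions and their $y$-gradients are bounded, and the gradients are Lipschitz in $y$. All bounds are uniform in the other variables.

(ii). The state is divided into blocks $y^1,\dots,y^N$. The $k$-th block of $f_T$ does not depend on $y^j$ for $j>k$. It depends on $y^k$ only when $T\ne\emptyset$ and $x'\le x$. ///

For $d=2$, this includes the cascaded system (2.2)-(2.3) of [B], with the following conventions. The Volterra integrands are extended by zero outside $\{x'\le x\}$. The edge controls $u_{12}(s,1)$ and $u_{12}(1,t)$, which are varied separately in [B, section 7], are included in $u_1$ and $u_2$. The three corner values of the controls are held fixed.

The traces $y(s,1)$, $y(1,t)$, $y(1,1)$ are appended to the state as further blocks, constant in the missing variables. Their equations integrate earlier blocks over whole flats, which (ii) permits. The boundary costs then take the form (2.2).

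We now encode the independence hypotheses. A *pattern* is a family $\mathcal P$ of subsets of $D$ with $D\in\mathcal P$. A problem *has pattern* $\mathcal P$ if $f_T$ is independent of $u_D$ for every $T\notin\mathcal P$. This places no restriction on $F$, or on the way in which $u_1,\dots,u_d$ enter.

Let $m$ be the smallest cardinality of a member of $\mathcal P$, and let $\mathcal P_m$ consist of the members of that cardinality. Two sets of the same cardinality $k$ are *adjacent* if they have exactly $k-1$ common elements. The pattern is *spanning* if some connected component of $\mathcal P_m$, under adjacency, has union $D$. We define

$$\ell=\ell(\mathcal P):=\begin{cases}d-m+1&\text{if }\mathcal P\text{ is spanning},\\ d-m&\text{otherwise.}\end{cases}\tag{2.3}$$

The case $m=d$ is spanning and the case $m=0$ is not, so $1\le\ell\le d$. For example, with $d=4$ and $m=2$, the family $\mathcal P_2=\{12,23,34\}$ gives $\ell=3$, whereas $\mathcal P_2=\{12,34\}$ gives $\ell=2$.

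## 3. Finite variations of the state and the cost.

The letter $C$ denotes constants that depend only on the dimensions and on the bounds in (i). Let $\overline{\mathcal P}$ be the family of all subsets of $D$ that contain a member of $\mathcal P$. We set

$$\mathbf M:=\sum_{T\subseteq D}M_T,\qquad \mathbf N:=\sum_{T\in\overline{\mathcal P}}M_T.$$

On nonnegative functions, $\mathbf M^2\le C\mathbf M$ and $\mathbf N^2\le\mathbf M\mathbf N\le C\mathbf N$.

**Lemma 3.1.** For every control $u$, equation (2.1) has a unique bounded solution $y$, and $|y|\le C$. For every bounded function $\tilde y$,

$$|y-\tilde y|\le C\,\mathbf M\Big|\tilde y-\sum_TK_T(\tilde y,u)\Big|.\tag{3.1}$$

**Proof:** Let $\Lambda$ be a Lipschitz constant of the $f_T$, and put

$$\mathbf V:=\Lambda\sum_{T\neq\emptyset}V_T=\Lambda\Big(\prod_{i=1}^d(I+V_{\{i\}})-I\Big).$$

For $k\ge1$ and $\mu\ge1$ we have, on nonnegative functions,

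$$V_{\{i\}}^k\le \frac{M_{\{i\}}}{(k-1)!}\le\mu e^\mu\mu^{-k}M_{\{i\}}.$$

Expanding $\mathbf V^k$ as a polynomial in the commuting operators $V_{\{i\}}$ gives

$$\mathbf V^k\le(\mu e^\mu)^d\big[\Lambda((1+1/\mu)^d-1)\big]^k\,\mathbf M.$$

For a sufficiently large fixed $\mu$, this is at most $C2^{-k}\mathbf M$. Consequently, a bounded nonnegative $g$ with $g\le r+\mathbf Vg$, where $r\ge0$, satisfies $g\le C\mathbf Mr$. Also, the Picard iterations for each block converge uniformly once the earlier blocks are known.

Let $r$ be the modulus of the residual in (3.1). By (ii),

$$|y^k-\tilde y^k|\le r+\Lambda\sum_{j<k}\mathbf M|y^j-\tilde y^j|+\mathbf V|y^k-\tilde y^k|.$$

Induction on $k$ gives (3.1), and hence uniqueness. Taking $\tilde y=0$ gives $|y|\le C$. ///

Suppose two controls agree outside $E$. By (3.1), their states differ by at most $C\mathbf M1_E$. If only their distributed components differ, the residual is at most $C\mathbf N1_E$, so the states differ by at most $C\mathbf N1_E$. In particular,

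$$|J(v)-J(u)|\le C\rho(u,v).\tag{3.2}$$

The next lemma measures the interaction of two changes of the control.

**Lemma 3.2.** Let $u^{ab}$, $a,b\in\{0,1\}$, be controls such that $u^{1b}=u^{0b}$ outside $E$ and $u^{a1}=u^{a0}$ outside $E'$. Then

$$|J(u^{11})-J(u^{10})-J(u^{01})+J(u^{00})|\le C\Big(|E\cap E'|+\int_E\mathbf M1_{E'}\Big).\tag{3.3}$$

If the four controls differ only in their distributed components, $\mathbf M$ can be replaced by $\mathbf N$.

**Proof:** Let $y^{ab}$ be the corresponding states. Put $p=\mathbf M1_E$ and $q=\mathbf M1_{E'}$, with $\mathbf N$ in place of $\mathbf M$ in the second case. Thus $|y^{10}-y^{00}|\le Cp$ and $|y^{01}-y^{00}|\le Cq$. Set

$$\tilde y:=y^{10}+y^{01}-y^{00},\qquad r:=(1_E+p)(1_{E'}+q).$$

Let $g$ be $F(x',\cdot,\cdot)$ or one of the functions $f_T(x,x',\cdot,\cdot)$. We claim that, at the point $x'$,

$$|g(\tilde y,u^{11})-g(y^{10},u^{10})-g(y^{01},u^{01})+g(y^{00},u^{00})|\le Cr.\tag{3.4}$$

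Outside $E\cup E'$ the four controls agree, and the Lipschitz continuity of $\nabla_yg$ gives the bound $Cpq$. On $E\setminus E'$ we have $u^{11}=u^{10}$ and $u^{01}=u^{00}$, and pairing the terms accordingly gives $Cq$. On $E'\setminus E$ we obtain $Cp$ in the same way. On $E\cap E'$ we use boundedness. This proves (3.4).

By (3.4), the residual of $\tilde y$ for the control $u^{11}$ is at most $C\mathbf Mr$. Hence $\int|y^{11}-\tilde y|\le C\int r$. Applying (3.4) to $F$, we see that the left side of (3.3) is at most $C\int r$. It remains to expand $r$ and use self-adjointness together with $\mathbf M^2\le C\mathbf M$, or $\mathbf N^2\le C\mathbf N$. ///

## 4. The extremum principle on hyperplanes.

Fix a control $u$ with state $y$. For a row-vector function $\psi$, define

$$H_T(x,z,v):=\int_{\Pi_T(x)}\psi(x')f_T(x',x,z,v)\,dx',\qquad H:=F+\sum_TH_T.$$

The co-state is the solution of

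$$\psi(x)=\nabla_zH(x,y(x),u(x)).\tag{4.1}$$

If we reverse the order of the blocks and reflect every coordinate, this linear equation takes the form (2.1) with (i) and (ii). It therefore has a unique bounded solution, and $|\psi|\le C$.

An *$i$-variation* of $u$ is a control $v$ that differs from $u$ at most in the components $u_i$ and $u_D$. For such a $v$, consider

$$z=b+\sum_{T\not\ni i}K_T(z,v),\qquad b:=\sum_{T\ni i}K_T(y,u).\tag{4.2}$$

On each hyperplane $\{x_i=\xi\}$, this is a separate Goursat-Volterra system in $d-1$ variables. By Lemma 3.1 it has a unique bounded solution, with $|z|\le C$. For $v=u$ the solution is $z=y$. We attach to it the cost

$$J_i(\xi;v):=\int_{\{x_i=\xi\}}\Big(F+\sum_{T\ni i}H_T\Big)(x,z(x),v(x)),$$

where the co-state remains that of $u$. Put

$$\Delta_i(\xi;v):=J_i(\xi;v)-J_i(\xi;u),\qquad \rho_i(\xi;v):=\int_{\{x_i=\xi\}}1_{\{v\ne u\}}.$$

We say that $u$ satisfies the *hyperplane principle with margin* $\gamma\in\mathbb R$ if, for every $i$ and every $i$-variation $v$,

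$$\Delta_i(\xi;v)\ge\gamma\rho_i(\xi;v)\quad\text{for almost every }\xi.\tag{4.3}$$

When no margin is mentioned, $\gamma=0$. Our main results are the following.

**Theorem 4.1.** Consider a problem that satisfies (i), (ii) and has pattern $\mathcal P$, and let $\ell=\ell(\mathcal P)$. For any control $u$ and any $\gamma\in\mathbb R$, the following are equivalent:

(a) $u$ satisfies the hyperplane principle with margin $\gamma$;

(b) $J(v)-J(u)\ge\gamma\rho(u,v)-o(\rho(u,v))$, uniformly as $\rho(u,v)\to0$;

(c) for every control $v$,

$$J(v)-J(u)\ge\gamma\rho(u,v)-C(1+|\gamma|)\,\rho(u,v)^{1+1/\ell}.\tag{4.4}$$

**Theorem 4.2.** For every $d\ge2$ and every pattern $\mathcal P$, there is a problem with pattern $\mathcal P$ that has the following properties. Its state equation is a linear Volterra equation, its cost is quadratic, its coefficients are $C^\infty$, and its only control is $u_D\in[0,1]$. A certain control $u^*$ satisfies the hyperplane principle. Nevertheless, there is $\kappa>0$ such that, for every sufficiently small $\varepsilon>0$, some control $v$ satisfies

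$$\rho(u^*,v)=\varepsilon,\qquad J(v)-J(u^*)=-\kappa\,\varepsilon^{1+1/\ell(\mathcal P)}.\tag{4.5}$$

Before the proofs, we compare (4.3) with the partial principles for $d=2$. If we vary a single control under the corresponding hypothesis of [B], then (4.2) gives $z=y$. In that case $\Delta_i$ is the integral of the increment of $H$ along a line, and we recover the partial principle.

The partial principles do not imply stationarity, even under all the hypotheses of [B]. Take $f_T=0$ and $F=u_1+u_{12}-3u_1u_{12}$, with controls in $[0,1]$. The zero control satisfies both partial principles. Setting both controls equal to $1$ on a strip of width $\varepsilon$ lowers the cost by $\varepsilon$.

Nor can the hypotheses simply be deleted from the partial principles; this phenomenon is known for hyperbolic systems [AP]. Take $y(s,t)=\int_0^tu_1(s)\,d\tau$ and $F=6y^2-u_1^2$. Then $J=\int u_1^2$, so $u_1=0$ is optimal. Here $\psi=0$, and the optimal control *maximizes* $H(x,0,u_1)=-u_1^2$.

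The link between (4.3) and the cost is the following lemma. For an $i$-variation $v$ and a set $G\subseteq[0,1]$, let $v^G$ be the control equal to $v$ where $x_i\in G$ and to $u$ elsewhere.

**Lemma 4.1.** We have

$$\Big|J(v^G)-J(u)-\int_G\Delta_i(\xi;v)\,d\xi\Big|\le C|G|^2.\tag{4.6}$$

**Proof:** Let $\tilde y$ equal $z$ on the slab $\{x_i\in G\}$ and $y$ elsewhere. A $T$-flat with $i\notin T$ lies either inside the slab or outside it. Therefore

$$\tilde y-\sum_TK_T(\tilde y,v^G)=\sum_{T\ni i}\big[K_T(y,u)-K_T(\tilde y,v^G)\big].$$

The right side is bounded by $C|G|$. Thus the state $y^G$ of $v^G$ satisfies $|y^G-\tilde y|\le C|G|$ everywhere.

Put $L(x,z,v):=H(x,z,v)-\psi(x)z$. For any control $u'$ with state $y'$, Fubini's theorem and (2.1) give

$$J(u')=\int_QL(x,y',u').$$

Outside the slab, (4.1) gives $\nabla_zL(x,y,u)=0$, so $|L(x,y^G,u)-L(x,y,u)|\le C|G|^2$. Inside the slab, $|L(x,y^G,v)-L(x,z,v)|\le C|G|$. Consequently

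$$J(v^G)-J(u)=\int_{\{x_i\in G\}}[L(x,z,v)-L(x,y,u)]\,dx+O(|G|^2).$$

Finally, Fubini's theorem on a hyperplane and (4.2) give

$$\int_{\{x_i=\xi\}}L(x,z,v)=J_i(\xi;v)-\int_{\{x_i=\xi\}}\psi b.$$

The last term does not depend on $v$, and (4.6) follows. ///

In particular, if the hyperplane principle fails, we may take $G=[\xi,\xi+\varepsilon]$ at a Lebesgue point where $\Delta_i<0$. The cost then decreases by an amount proportional to $\varepsilon$. Together with Theorem 4.1, this shows a gap: the largest decrease available within distance $\varepsilon$ is either of order $\varepsilon$ or $O(\varepsilon^{1+1/\ell})$.

## 5. Proof of Theorem 4.1.

Clearly (c) implies (b). To obtain (a) from (b), apply (b) to $v^G$ with $G=[\xi,\xi+h]$, noting that $\rho(u,v^G)=\int_G\rho_i\le h$. Then use (4.6), divide by $h$, and let $h\to0$ at Lebesgue points.

We now assume (a). The proof of (c) has four parts:

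Part I: an estimate obtained by slicing a perturbation in one direction;
Part II: selection of a piece of a small set for which slicing is accurate;
Part III: removal of such pieces until nothing remains;
Part IV: inclusion of the controls of one variable.

Fix a control $v$. For $A\subseteq\{v_D\ne u_D\}$, let $J[A]$ be the cost of the control obtained from $u$ by replacing $u_D$ with $v_D$ on $A$. This control is an $i$-variation for every $i$.

**Part I.** We claim that, for every $i$ and every $B\subseteq\{v_D\neq u_D\}$,

$$J[B]-J(u)\ge\gamma|B|-C\sum_{T\in\overline{\mathcal P},\ T\ni i}\int_BM_T1_B.\tag{5.1}$$

Divide the range of $x_i$ into $r$ equal intervals. Let $B_1,\dots,B_r$ be the corresponding parts of $B$, and put $B_{<k}=B_1\cup\dots\cup B_{k-1}$. By (4.3) and (4.6),

$$J[B_k]-J(u)\ge\gamma|B_k|-C/r^2.$$

If $i\notin T$, then $M_T1_{B_{<k}}=0$ on $B_k$. Hence Lemma 3.2 gives

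$$J[B_{<k}\cup B_k]-J[B_{<k}]\ge\gamma|B_k|-\frac C{r^2}-C\sum_{T\in\overline{\mathcal P},\ T\ni i}\int_{B_k}M_T1_B.$$

Summing over $k$ and letting $r\to\infty$ proves (5.1).

**Part II.** Estimate (5.1) alone is insufficient. For a union of thin slabs in all directions, its error term is comparable to $|B|$ for every $i$. The following lemma supplies a better piece of the set, and it is the source of the exponent (2.3).

**Lemma 5.1.** Let $0<\theta\le1$, and let $A\subseteq Q$ satisfy $0<|A|\le\theta^\ell$. There are an index $i$ and a set $B\subseteq A$ of positive measure such that, for every $T\in\overline{\mathcal P}$,

$$\int_BM_T1_A\le2^d\theta|B|\quad\text{if }i\in T,\qquad \int_BM_T1_{A\setminus B}\le2^d\theta|B|\quad\text{if }i\notin T.\tag{5.2}$$

**Proof:** For a given $T$, the first inequality implies the second. Put $a_S:=M_S1_A$. If $W$ is a union of $S$-flats, then $M_S1_W=1_W$, and therefore

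$$\int_Wa_T=\int_Wa_{S\cup T},\qquad\int_Wa_S=|A\cap W|.\tag{5.3}$$

For $S\ne D$, define

$$I_S:=\{x:\ a_T(x)\le\theta a_S(x)\ \text{ for all }T\supsetneq S\}.$$

This set is a union of $S$-flats.

Suppose first that $B:=A\cap I_S$ has positive measure for some $S$. Choose any $i\notin S$. If $T\subseteq S$, then $i\notin T$ and $M_T1_{A\setminus B}=0$ on $B$. If $T\not\subseteq S$, then (5.3) gives

$$\int_Ba_T\le\int_{I_S}a_{S\cup T}\le\theta\int_{I_S}a_S=\theta|B|.$$

Thus (5.2) holds.

We may now assume that all the sets $A\cap I_S$ are null. Then, for almost every $x\in A$ and every $S\ne D$, there is $T\supsetneq S$ with $a_S(x)<a_T(x)/\theta$. Since $a_D=|A|\le\theta^\ell$, downward induction on $|S|$ gives

$$a_S\le\theta^{\,\ell-d+|S|}\qquad(S\subseteq D)\tag{5.4}$$

almost everywhere on $A$.

In fact (5.4) holds almost everywhere on $Q$. The set $W$ on which it fails is a union of $S$-flats, so $\int_Wa_S=|A\cap W|=0$. Since $a_S>0$ on $W$, the set $W$ is null.

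If $\mathcal P$ is spanning, then $\ell-d+|T|\ge1$ for all $T\in\overline{\mathcal P}$. Hence $a_T\le\theta$ almost everywhere, and we take $B=A$ and any $i$.

Suppose that $\mathcal P$ is not spanning. Then (5.4) reads

$$a_S\le\theta^{|S|-m}.\tag{5.5}$$

This gives (5.2) for $|T|>m$, whatever $B$ and $i$ may be. The remaining members of $\overline{\mathcal P}$ are those of $\mathcal P_m$. For these, put $W_T:=\{a_T>\theta\}$. If all the sets $W_T$ are null, we again take $B=A$.

Otherwise, let $\mathcal C$ be a component of $\mathcal P_m$ that contains some $T$ with $|W_T|>0$. Choose $i$ outside the union of $\mathcal C$, and put

$$B:=A\cap\bigcup_{T\in\mathcal C}W_T.$$

By (5.3), for $T\in\mathcal C$ we have

$$\theta|W_T|\le|A\cap W_T|\le|B|.\tag{5.6}$$

In particular, $|B|>0$.

If $T\in\mathcal C$, then $i\notin T$. The function $M_T1_{A\setminus B}$ vanishes on $W_T$ and is at most $\theta$ elsewhere, so (5.2) holds.

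If $T'\in\mathcal P_m\setminus\mathcal C$, then $|T\cup T'|\ge m+2$ for every $T\in\mathcal C$. By (5.3), (5.5) and (5.6),

$$\int_Ba_{T'}\le\sum_{T\in\mathcal C}\int_{W_T}a_{T\cup T'}\le\theta^2\sum_{T\in\mathcal C}|W_T|\le2^d\theta|B|.$$

This completes the proof of the lemma. ///

**Part III.** Let $\varepsilon:=\rho(u,v)$. By (3.2) we may assume that $\varepsilon>0$. Put $\theta:=\varepsilon^{1/\ell}$.

Let $A\subseteq\{v_D\ne u_D\}$ have positive measure, and take $B$ and $i$ from Lemma 5.1. Lemma 3.2, followed by (5.1) and (5.2), gives

$$J[A]-J[A\setminus B]\ge J[B]-J(u)-C\int_B\mathbf N1_{A\setminus B}\ge(\gamma-C_1\theta)|B|,$$

with $C_1$ independent of $A$. Define

$$\Psi(A):=J[A]-(\gamma-C_1\theta)|A|.$$

We have shown that every $A$ of positive measure has a subset of strictly smaller measure on which $\Psi$ is no larger.

Start from any $A_0\subseteq\{v_D\ne u_D\}$. Given $A_k$, consider the sets $A'\subseteq A_k$ with $\Psi(A')\le\Psi(A_k)$. Choose $A_{k+1}$ among them with measure within $1/(k+1)$ of the infimum. Put $A_\infty:=\bigcap_kA_k$. By (3.2), $\Psi(A_\infty)\le\Psi(A_k)$ for all $k$.

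If $|A_\infty|>0$, there is $A'\subseteq A_\infty$ with $|A'|<|A_\infty|$ and $\Psi(A')\le\Psi(A_\infty)$. This set is a competitor at every step. Hence $|A_\infty|\le|A'|+1/(k+1)$ for all $k$, a contradiction.

Therefore $|A_\infty|=0$ and $\Psi(A_\infty)=J(u)$. It follows that

$$J[A_0]-J(u)\ge\gamma|A_0|-C_1\varepsilon^{1+1/\ell}.\tag{5.7}$$

**Part IV.** Let $E_i:=\{x:u_i(x_i)\ne v_i(x_i)\}$ for $1\le i\le d$, and let $E_0:=\{u\ne v\}\setminus\bigcup_{i\ge1}E_i$. For $i\ge1$, the set $E_i$ is a slab of measure at most $\varepsilon$. Two different slabs meet in measure at most $\varepsilon^2$. Thus

$$0\le\sum_{i=0}^d|E_i|-\varepsilon\le d^2\varepsilon^2.\tag{5.8}$$

We pass from $u$ to $v$ by $d+1$ modifications. Modification $0$ replaces $u_D$ by $v_D$ on $E_0$, and its effect is bounded by (5.7). For $i\ge1$, modification $i$ replaces $u_i$ by $v_i$, and replaces $u_D$ by $v_D$ on $E_i\setminus E_{<i}$, where $E_{<i}:=\bigcup_{j<i}E_j$.

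Applied by itself to $u$, modification $i$ is an $i$-variation that differs from $u$ exactly on $E_i$. By (4.3) and (4.6), it changes the cost by at least $\gamma|E_i|-C\varepsilon^2$.

Its interaction with the preceding modifications is estimated by Lemma 3.2. Indeed,

$$\int_{E_i}M_T1_{E_{<i}}=\begin{cases}|E_i|\,|E_{<i}|&\text{if }i\in T,\\ |E_i\cap E_{<i}|&\text{if }i\notin T,\end{cases}$$

and both quantities are at most $d\varepsilon^2$. Adding the modifications, we obtain

$$J(v)-J(u)\ge\gamma\sum_{i=0}^d|E_i|-C\varepsilon^{1+1/\ell}-C\varepsilon^2.$$

Since $\ell\ge1$, this and (5.8) prove (4.4). ///

## 6. Problems that attain the estimate.

We shall use two observations. First, let $\varphi$ be an affine function of one variable with slope $\pm1$. If $|h|\le1$ and $\varphi h\ge0$, then

$$\Big(\int h\Big)^2\le2\int\varphi h.\tag{6.1}$$

Indeed, the positive part $h_+$ is carried by the half-line $\{\varphi\ge0\}$. For a given mass $a$, the integral $\int\varphi h_+$ is at least its value $a^2/2$ for the indicator of $\{0<\varphi<a\}$. The negative part is treated in the same way, and $(\int h)^2\le(\int h_+)^2+(\int h_-)^2$.

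Second, by (4.6) and Lebesgue's differentiation theorem, $u^*$ satisfies the hyperplane principle as soon as

$$J(u)-J(u^*)\ge-C|G|^2\quad\text{whenever }u=u^*\text{ outside a slab }\{x_i\in G\}.\tag{6.2}$$

**Example 6.1.** We begin with a Goursat-Darboux problem with polynomial data:

$$X_{st}=u(s,t)\in[0,1],\qquad X(s,0)=X(0,t)=0,$$

$$J=\int_0^1\!\!\int_0^1(s-t)u\,ds\,dt-\frac38\int_0^1(X_s(s,1)-1+s)^2ds-\frac38\int_0^1(X_t(1,t)-t)^2dt.$$

Let $u^*=1_{\{s<t\}}$ and $w=u-u^*$. Then $(s-t)w\ge0$, and

$$J(u)-J(u^*)=\iint(s-t)w-\frac38\int\Big(\int w\,dt\Big)^2ds-\frac38\int\Big(\int w\,ds\Big)^2dt.$$

By (6.1), the first term dominates either of the other two separately. For $w$ supported in a strip, one of those two terms is $O(|G|^2)$. Thus (6.2) holds.

The first term does not dominate their sum. If $w$ is the indicator of the triangle $0<t<s<\delta$, whose area is $\varepsilon=\delta^2/2$, then

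$$J(u)-J(u^*)=\frac{\delta^3}6-\frac{\delta^3}4=-\frac{\sqrt2}6\,\varepsilon^{3/2}.\qquad///$$

In the general construction, the comparison of one term with two is replaced by a comparison of Perron eigenvalues.

**Proof of Theorem 4.2.**

**Part I: construction.** We choose a connected family $\mathcal C$ of sets of cardinality $d-\ell+1$ whose union is $D$. If $\mathcal P$ is spanning, we take a spanning component of $\mathcal P_m$. Otherwise we fix $T_0\in\mathcal P_m$ and take

$$\mathcal C=\{T_0\cup\{j\}:j\notin T_0\}.$$

Let $\mathcal Z$ consist of the sets obtained by deleting one element from a member of $\mathcal C$. Each $Z\in\mathcal Z$ omits exactly $\ell$ coordinates. For $T\in\mathcal C$, let $e_T\in\mathbb R^{\mathcal Z}$ be the indicator vector of $\{Z:Z\subset T\}$. Define

$$\Gamma:=\sum_{T\in\mathcal C}e_Te_T^{\top},\qquad\Gamma_i:=\sum_{T\in\mathcal C,\ T\not\ni i}e_Te_T^{\top},$$

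and let $\lambda$ and $\lambda_i$ be their largest eigenvalues.

The matrix $\Gamma$ is irreducible because $\mathcal C$ is connected. Entrywise, $0\le\Gamma_i\le\Gamma$, and $\Gamma_i\ne\Gamma$ because $\mathcal C$ covers $D$. By the Perron-Frobenius theorem, $\Gamma$ has a positive unit eigenvector $\nu$ for $\lambda$, and $\lambda_i<\lambda$ for every $i$. We fix $c>0$ such that

$$c\max_i\lambda_i<1<c\lambda.\tag{6.3}$$

Take nonnegative $C^\infty$ functions $\alpha,\beta,\omega$ supported in $(0,\frac13)$, $(\frac13,\frac23)$, $(\frac23,1)$, respectively. We require $\alpha\le1$, $\alpha=1$ near $\frac16$, and $\int\beta=\int\omega=1$. Put

$$\chi_Z:=\prod_{j\in Z}\beta(x_j)\prod_{j\notin Z}\alpha(x_j),\qquad\varphi_Z:=\sum_{j\notin Z}\big(x_j-\tfrac16\big),$$

$$\chi^T:=\sum_{Z\subset T}\chi_Z,\qquad\omega_T:=\prod_{j\in T}\omega(x_j),\qquad p:=\sum_Z\chi_Z\varphi_Z,$$

where $Z$ ranges over $\mathcal Z$. The functions $\chi_Z$ have disjoint supports.

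Let $u^*:=1_{\{p<0\}}$ and $g_T:=M_T(\chi^Tu^*)$. Each $g_T$ is smooth: the contribution of $Z\subset T$ is $\prod_{j\notin T}\alpha(x_j)$ times a primitive of $\alpha$ evaluated at an affine function of $x$.

The state and the cost are

$$y_T=V_T(\chi^Tu)\quad(T\in\mathcal C),\qquad J(u)=\int_Q\Big[pu-\frac c2\sum_{T\in\mathcal C}\omega_T(y_T-g_T)^2\Big]dx.\tag{6.4}$$

In the spanning case, this problem has pattern $\mathcal P$. In the other case we generate $y_T$, for $T=T_0\cup\{j\}$, by the two equations

$$\hat y_T=V_{T_0}(\chi^Tu),\qquad y_T=V_{\{j\}}\hat y_T.$$

Then only $f_{T_0}$ contains the control, so the problem again has pattern $\mathcal P$. In both cases (i) and (ii) hold, with a single block.

Where $\omega_T\ne0$, we have $V_T(\chi^Tu)=M_T(\chi^Tu)$. Hence, with $w=u-u^*$ and $\|\cdot\|$ the norm of $L^2(Q)$,

$$J(u)-J(u^*)=\sum_Z\int\chi_Z\varphi_Zw-\frac c2\sum_{T\in\mathcal C}\Big\|\sum_{Z\subset T}M_T(\chi_Zw)\Big\|^2.\tag{6.5}$$

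**Part II: $u^*$ satisfies the hyperplane principle.** The definition of $u^*$ gives $\chi_Z\varphi_Zw\ge0$. Define

$$\zeta_Z:=\Big(2\int\chi_Z\varphi_Zw\Big)^{1/2}.$$

Let $T=Z\cup\{j\}$. On each line in direction $j$ on which $\prod_{k\in Z}\beta(x_k)>0$, apply (6.1) to $h=w\prod_{k\notin Z}\alpha(x_k)$ and $\varphi=\varphi_Z$. Then apply Jensen's inequality with the probability density $\prod_{k\in Z}\beta(x_k)$. This yields

$$(M_T(\chi_Zw))^2\le2M_T(\chi_Z\varphi_Zw),$$

and therefore $\|M_T(\chi_Zw)\|\le\zeta_Z$.

Suppose that $w$ vanishes outside $\{x_i\in G\}$. The terms of (6.5) with $T\ni i$ are then $O(|G|^2)$. For the others, the triangle inequality gives

$$\sum_{T\in\mathcal C,\ T\not\ni i}\Big\|\sum_{Z\subset T}M_T(\chi_Zw)\Big\|^2\le\zeta^\top\Gamma_i\zeta\le\lambda_i|\zeta|^2.$$

Consequently

$$J(u)-J(u^*)\ge\tfrac12(1-c\lambda_i)|\zeta|^2-C|G|^2.$$

By (6.3), this proves (6.2).

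**Part III: a decrease of order $\varepsilon^{1+1/\ell}$.** Let $\eta>0$, and let $\delta>0$ be so small that $\alpha=1$ on $(\frac16-\delta,\frac16+\delta)$. Define the disjoint sets

$$E_Z:=\Big\{x:\ \prod_{j\in Z}\beta(x_j)>0,\quad|x_j-\tfrac16|<\delta\ \ (j\notin Z),\quad0<\varphi_Z(x)<\eta\delta\nu_Z\Big\}.$$

On these sets $u^*=0$. We let $w$ be the indicator of their union, and put $v=u^*+w$.

For $T=Z\cup\{j\}\in\mathcal C$, write $x_j=\frac16+\delta\tau$, and write $x_k=\frac16+\delta t_k$ for $k\notin T$. The function $M_T(\chi_Zw)$ vanishes unless $t\in(-1,1)^{\ell-1}$. For such $t$, put

$$\sigma(t):=\sum_{k\notin T}t_k,\qquad R_Z(t):=\{\tau\in(-1,1):0<\tau+\sigma(t)<\eta\nu_Z\}.$$

Then

$$M_T(\chi_Zw)=\delta|R_Z(t)|,\qquad\int\chi_Z\varphi_Zw=\delta^{\ell+1}\int\!\!\int_{R_Z(t)}(\tau+\sigma(t))\,d\tau\,dt.$$

We always have $|R_Z(t)|\le\eta\nu_Z$. Fix $t$ and let $\eta$ be small. If $|\sigma(t)|<1$, then $R_Z(t)$ is a full interval of length $\eta\nu_Z$. If $|\sigma(t)|>1$, it is empty.

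Let $\Omega>0$ be the volume of $\{t\in(-1,1)^{\ell-1}:|\sigma(t)|<1\}$, with $\Omega=1$ when $\ell=1$. This number is the same for every $T$. By dominated convergence, as $\eta\to0$,

$$\int\chi_Z\varphi_Zw=\delta^{\ell+1}\eta^2\big(\tfrac12\Omega\nu_Z^2+o(1)\big),$$

$$\Big\|\sum_{Z\subset T}M_T(\chi_Zw)\Big\|^2=\delta^{\ell+1}\eta^2\big(\Omega(e_T\cdot\nu)^2+o(1)\big).$$

The terms $o(1)$ do not depend on $\delta$. Substitution into (6.5) gives

$$J(v)-J(u^*)=\tfrac12\delta^{\ell+1}\eta^2\big(\Omega(1-c\lambda)+o(1)\big).$$

By (6.3), we can fix $\eta$ so that the last factor is negative. Then, for all small $\delta$,

$$J(v)-J(u^*)=-c_1\delta^{\ell+1},\qquad\rho(u^*,v)=\sum_Z|E_Z|=c_2\delta^\ell,$$

with positive constants $c_1,c_2$ independent of $\delta$. This is (4.5). ///

The two theorems also determine the size of the neighborhood in which a strict extremum principle guarantees optimality.

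**Corollary 6.1.** Under the assumptions of Theorem 4.1, there is $c_0>0$, depending only on the dimensions and the bounds in (i), with the following property. A control that satisfies the hyperplane principle with margin $\gamma\in(0,1]$ is optimal among all controls within distance $c_0\gamma^\ell$. For every pattern, the power $\ell$ cannot be decreased.

**Proof:** The first assertion follows from (4.4).

For the second, add the term $\gamma1_{\{u\ne u^*(x)\}}$ to the integrand in (6.4). Assumption (i) holds uniformly for $\gamma\le1$. The increment $J(v)-J(u^*)$ increases by $\gamma\rho(u^*,v)$, so $u^*$ has margin $\gamma$ by Theorem 4.1. For small $\gamma$, take $\varepsilon=(2\gamma/\kappa)^\ell$ in (4.5). The new increment is $\gamma\varepsilon-2\gamma\varepsilon<0$. ///
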